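\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\egen}{\varepsilon_{\mathrm{gen}}}
\newcommand{\ereg}{\varepsilon_{\mathrm{reg}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Deep Sobolev Regression Revisited: \\ A Short Proof of the Convergence Rates by One Oracle Inequality}
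\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates that Ding, Duan, Jiao and Yang obtained for the deep Sobolev regressor and its semi-supervised version, SDORE. All three of their rate theorems follow from one oracle inequality, in which the gradient penalty has the same coefficient on both sides. An integration by parts turns this inequality into a bound on the gradient error, with no use of convexity or optimality conditions. The estimates needed for ReQU networks are proved directly, and the only non-elementary input is Warren's bound on sign patterns of polynomials. The proof allows unbounded weights, logarithmic depth, domain shift and any number of unlabeled points, and it lowers the logarithmic factors in the original bounds.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{onparametric} regression is often asked to recover the slope of a function as well as its values. Throughout, $\Omega\subseteq\R^{d}$ is a bounded connected open set with Lipschitz boundary, and the observations follow the model
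\begin{equation}\label{eq:model}
Y=f_{0}(X)+\xi,\qquad X\in\Omega,\qquad \E[\xi|X]=0,\qquad \E[\xi^{2}]<\infty.
\end{equation}
A least-squares fit can be close to $f_{0}$ while its gradient is far from $\nabla f_{0}$. Gradients can be controlled by adding their squared norm to the loss, a device introduced for neural networks in~\cite{Drucker}. This penalty involves no labels, so it can be evaluated on unlabeled data.

Ding, Duan, Jiao and Yang~\cite{DDJY} analyzed the resulting estimators over deep ReQU networks. Their main result consists of three rate theorems. The first gives the minimax $L^{2}$-rate, up to logarithms, together with a bounded gradient norm. The second gives a rate for the gradient, and the third extends it to the empirical penalty. Each theorem has its own oracle inequality. The last two start from a first-order optimality condition on the convex hull of the network class, and the third also requires a new network that computes the derivative. This suggests a question:
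\begin{quote}
\emph{Does the convergence of the gradient already follow from comparing two values of the objective?}
\end{quote}

We show that it does. Comparing the estimator $\hf$ with a fixed approximant $f^{*}$ bounds $\lambda\|\nabla\hf\|^{2}$ by $\lambda\|\nabla f^{*}\|^{2}$ plus small errors. The point is to lose no constant factor on these two terms. We can then subtract $\lambda\|\nabla f_{0}\|^{2}$ from both and use
\begin{equation}\label{eq:square}
\|\nabla f\|^{2}-\|\nabla f_{0}\|^{2}=\|\nabla(f-f_{0})\|^{2}+2\big(\nabla f_{0},\nabla(f-f_{0})\big).
\end{equation}
After an integration by parts, the last term is bounded by a multiple of $\|f-f_{0}\|$, and the least-squares part of the risk absorbs it.

\subsection{Contributions}

\begin{enumerate}[(i)]
\item We derive all three rate theorems of~\cite{DDJY} from one oracle inequality (Lemma~\ref{lem:oracle}). It holds for an arbitrary hypothesis class and its proof takes a few lines. The variational inequalities of~\cite{DDJY}, and the separate empirical process for their cross term, are no longer needed.
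\item We also shorten the supporting estimates, and use no lemma of~\cite{DDJY}. One exponential moment bound controls every stochastic term, without the contraction principle or a comparison of Gaussian and Rademacher complexities. One count of sign patterns covers networks and their derivatives, without VC-dimension or derivative networks. An explicit approximant replaces the multivariate Jackson theorem and the emulation of polynomials of high degree.
\item The shorter argument has smaller logarithmic factors. It also shows that minimizing over the network class itself gives the minimax $L^{2}$-exponent and a consistent gradient with a single choice of $\lambda$ (Corollary~\ref{cor:fast}).
\end{enumerate}

\subsection{Main Results Overview}

The estimators are defined in~\eqref{eq:estimator}. As in~\cite{DDJY}, DORE uses the exact penalty and SDORE estimates it from $m$ unlabeled points. Table~\ref{tab:rates} compares the bounds for $n$ labeled points, smoothness $s$ and a network class $\cF$. Statement numbers for~\cite{DDJY} refer to its arXiv version.

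\begin{table}[ht]
\centering
\caption{Upper Bounds in Expectation, up to Constants}
\label{tab:rates}
\resizebox{\linewidth}{!}{
\begin{tabular}{llllll}
\toprule
Estimator & Quantity & \multicolumn{2}{l}{Bound in~\cite{DDJY}} & \multicolumn{2}{l}{Bound here} \\
\midrule
DORE on $\cF$ & $\|\hf-f_{0}\|^{2}+\lambda\|\nabla\hf\|^{2}$
& $\lambda+n^{-\frac{2s}{d+2s}}\log^{3}n$ & Thm.~IV.3
& $\lambda+n^{-\frac{2s}{d+2s}}\log^{2}n$ & Thm.~\ref{thm:value} \\
DORE on $\conv(\cF)$ & $\|\hf-f_{0}\|^{2}+\lambda\|\nabla(\hf-f_{0})\|^{2}$
& $\lambda^{2}+n^{-\frac{2s}{d+4s}}\log^{4}n$ & Thm.~V.4
& $\lambda^{2}+n^{-\frac{2s}{d+4s}}\log n$ & Thm.~\ref{thm:gradient} \\
SDORE & term added to the second row
& $m^{-1}n^{\frac{d}{d+4s}}\log^{4}n$ & Thm.~V.6
& $m^{-1}n^{\frac{d}{d+4s}}\log^{2}n$ & Thm.~\ref{thm:gradient} \\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Preliminaries and notations}

For an integer $s\geq1$, we write $C^{s}(\Omega)$ for the functions whose derivatives up to order $s$ are continuous and bounded on $\Omega$. We always assume $f_{0}\in C^{s}(\Omega)$. This holds in particular when $f_{0}\in C^{s}(K)$ for a domain $K\supseteq\Omega$, as in~\cite{DDJY}. The $k$-th partial derivative is denoted by $D_{k}$.

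\begin{definition}[Deep ReQU neural network]
Let $\varrho(z)=(\max\{z,0\})^{2}$ act coordinatewise. The class $\cN(L,W,S)$ consists of the maps $T_{L}\circ\varrho\circ T_{L-1}\circ\cdots\circ\varrho\circ T_{0}:\R^{d}\to\R$, where the $T_{\ell}$ are affine, each hidden layer has at most $W$ units, and at most $S$ weights and biases are nonzero.
\end{definition}

We write $A\lesssim B$ if $A\leq CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d,s,\Omega,f_{0}$ and on the constants in the hypotheses. They never depend on sample sizes, network sizes or $\lambda$. We take $n\geq3$.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:estimator} defines the estimators and states the oracle inequality. Sections~\ref{sec:value} and~\ref{sec:gradient} give the rates for the function and for its gradient, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

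\section{Related Work}\label{sec:related}

Each device used below has a precedent, which we record here. Our contribution is to combine them into a short proof.

\subsection{Gradient-Penalized Deep Estimators}

The estimators, the assumptions and the weighted integration by parts come from~\cite{DDJY}. The closest later work is by Xu and Yang~\cite{XuYang}, who treat convex losses and also compare the minimizer with a fixed candidate. They obtain the exponents of Corollary~\ref{cor:fast} for polynomial sieves on a cube, without domain shift. Their hypothesis class is assumed convex and finite-dimensional, which excludes both the network class of~\cite{DDJY} and its convex hull. Xie, Blanchet and Xu~\cite{XBX} treat the logistic loss over a nonconvex class of networks with bounded depth and constrained weights, using the population minimizer and local Rademacher complexities. Atchade and Mukherjee~\cite{AM} reach nearly minimax derivative rates with a penalty of higher order.

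\subsection{Tikhonov Regularization and Least Squares}

Comparing two values of the objective is the basic inequality of penalized least squares~\cite{vdG}. Combining it with~\eqref{eq:square} and a source condition is the classical argument of Engl, Kunisch and Neubauer~\cite{EKN} for Tikhonov regularization. Here the Neumann condition on $f_{0}$ supplies the source condition. Lemma~\ref{lem:max} is a form of the offset inequalities of Liang, Rakhlin and Sridharan~\cite{LRS}, which~\cite{DDJY} uses for its first theorem. Bounding a quadratic form on a convex hull by its entries is familiar from aggregation and persistence~\cite{JN,GR}.

\subsection{Complexity and Approximation of Neural Networks}

Layer-by-layer counting of sign patterns is due to Bartlett, Maiorov and Meir~\cite{BMM}; see also~\cite{BHLM}. It rests on Warren's theorem~\cite{Warren} and underlies the VC-dimension bound quoted in~\cite{DDJY}. It has been applied to derivatives of networks in~\cite{YYX,TFZZ}. We handle sparsity as in~\cite{SH}. Our approximant is Yarotsky's sum of localized Taylor polynomials~\cite{Yarotsky}. ReQU networks compute it exactly, because they represent products and splines~\cite{LTY,BNPS}.

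\section{Deep Sobolev Regression}\label{sec:estimator}

Let $(X_{i},Y_{i})$, $1\leq i\leq n$, be independent observations from~\eqref{eq:model}, with covariate law $\mu_{X}$ of density $p$. Let $Z_{1},\ldots,Z_{m}$ be independent points of $\Omega$ with law $\nu_{X}$ of density $q$. We write $P$ and $Q$ for integration against $\mu_{X}$ and $\nu_{X}$, and $\|\cdot\|_{\mu}$ and $\|\cdot\|_{\nu}$ for the two $L^{2}$-norms. The sample averages are $P_{n}$ and $Q_{m}$; for example, $P_{n}(\xi g)=n^{-1}\sum_{i}\xi_{i}g(X_{i})$. We allow $m=\infty$, with $Q_{\infty}=Q$ and $m^{-1}=0$.

Given $\lambda>0$ and a class $\cG$ of continuously differentiable functions on $\R^{d}$, let
\begin{equation}\label{eq:estimator}
\hf\in\argmin_{f\in\cG}\Big\{P_{n}(f-Y)^{2}+\lambda Q_{m}|\nabla f|^{2}\Big\}.
\end{equation}
This is DORE for $m=\infty$ and SDORE for $m<\infty$. As in~\cite{DDJY}, a measurable minimizer is taken as given. The suprema below are measurable because $C^{1}(\overline{\Omega})$ is separable. Define the generalization errors
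\begin{equation*}
\egen(\cG)=\E\sup_{g\in\cG-f_{0}}\Big\{\tfrac12Pg^{2}-P_{n}(g^{2}-2\xi g)\Big\},\qquad
\ereg(\cG)=\E\sup_{f\in\cG}(Q-Q_{m})|\nabla f|^{2}.
\end{equation*}
The second one vanishes for DORE.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
For every $f^{*}\in\cG$,
\begin{equation}\label{eq:oracle}
\E\Big[\tfrac12\|\hf-f_{0}\|_{\mu}^{2}+\lambda\|\nabla\hf\|_{\nu}^{2}\Big]
\leq\|f^{*}-f_{0}\|_{\mu}^{2}+\lambda\|\nabla f^{*}\|_{\nu}^{2}+\egen(\cG)+\lambda\ereg(\cG).
\end{equation}
\end{lemma}

In contrast with~\cite[Lemma IV.1]{DDJY}, the two penalties in~\eqref{eq:oracle} have exactly the same coefficient. This is what allows the same inequality to serve in Section~\ref{sec:gradient}.

\section{Function Estimation with Bounded Gradient Norm}\label{sec:value}

From now on the architecture satisfies
\begin{equation*}
L_{0}\leq L\lesssim\log n,\qquad W\gtrsim S,\qquad S\asymp n^{\alpha},
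\end{equation*}
where $L_{0}=L_{0}(d,s)$ is the constant in Lemma~\ref{lem:approx} and each theorem specifies $\alpha\in(0,1)$.

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
For some $\sigma>0$, $\E[e^{a\xi}|X]\leq e^{a^{2}\sigma^{2}/2}$ for all $a\in\R$.
\end{assumption}

\begin{assumption}[Bounded hypothesis]\label{as:bounded}
There is a constant $B_{0}>\sup_{\Omega}|f_{0}|$ such that $\sup_{\Omega}|f|\leq B_{0}$ for all $f\in\cF$.
\end{assumption}

The class $\cF$ consists of all networks in $\cN(L,W,S)$ that obey this bound. When Assumption~\ref{as:derivative} below is in force, they must obey its bounds as well.

\begin{remark}
In~\cite{DDJY} the class is written as $\cN(L,W,S)$, with $W$ unspecified, and is also assumed uniformly bounded. Since $\cN(L,W,S)$ is closed under scalar multiplication, a bounded subclass must be meant, and the proofs there take it to contain the approximating network. The strict inequalities in Assumptions~\ref{as:bounded} and~\ref{as:derivative} serve only to guarantee this. They can be arranged by enlarging the constants, and they also appear in~\cite{XuYang}. Without strictness, our proofs apply unchanged to any $\cF\subseteq\cN(L,W,S)$ that obeys the bounds and contains the approximant used in~\cite{DDJY}. We read the prescriptions $S=\mathcal{O}(\cdot)$ and $\lambda=\mathcal{O}(\cdot)$ of that paper as exact orders.
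\end{remark}

Two estimates turn~\eqref{eq:oracle} into a rate. For a sample size $r\geq1$, put
\begin{equation*}
H_{r}=S\log n\,\log(nr).
\end{equation*}

\begin{lemma}[Generalization error]\label{lem:fast}
Under Assumptions~\ref{as:noise} and~\ref{as:bounded}, $\egen(\cF)\lesssim H_{n}/n$.
\end{lemma}

\begin{lemma}[Approximation error]\label{lem:approx}
There is a constant $L_{0}(d,s)$ such that, for all large $n$, some $f^{*}\in\cN(L,W,S)$ satisfies
\begin{equation*}
\sup_{\Omega}|f^{*}-f_{0}|\lesssim S^{-s/d},\qquad
\sup_{\Omega}|\nabla(f^{*}-f_{0})|\lesssim S^{-(s-1)/d}.
\end{equation*}
\end{lemma}

\begin{theorem}[Convergence rates]\label{thm:value}
Let Assumptions~\ref{as:noise} and~\ref{as:bounded} hold, and let $s\geq1$. Take $S\asymp n^{\frac{d}{d+2s}}$, $\cG=\cF$ and $m=\infty$. Then, for all large $n$ and all $\lambda>0$,
\begin{equation*}
\E\Big[\|\hf-f_{0}\|_{\mu}^{2}+\lambda\|\nabla\hf\|_{\nu}^{2}\Big]\lesssim\lambda+n^{-\frac{2s}{d+2s}}\log^{2}n.
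\end{equation*}
In particular, if $\lambda\asymp n^{-\frac{2s}{d+2s}}\log^{\gamma}n$ with $\gamma\geq2$, then $\E\|\hf-f_{0}\|_{\mu}^{2}\lesssim n^{-\frac{2s}{d+2s}}\log^{\gamma}n$ and $\E\|\nabla\hf\|_{\nu}^{2}\lesssim1$.
\end{theorem}

This recovers~\cite[Theorem IV.3]{DDJY}. The tuned rate appears there with $\log^{3}n$ in the table and the discussion, and with $\log^{2}n$ in the last display of the theorem. The choices $\gamma=3$ and $\gamma=2$ give these two rates.

\section{Joint Estimation of the Function and its Gradient}\label{sec:gradient}

The following conditions from~\cite{DDJY} allow an integration by parts. The lower bound on $q/p$ assumed there is not needed.

\begin{assumption}[Bounded density ratio]\label{as:ratio}
For some constant $\kappa$, $q\leq\kappa p$ on $\Omega$.
\end{assumption}

\begin{assumption}[Regularity of regression function]\label{as:neumann}
We have $s\geq2$, and the normal derivative of $f_{0}$ vanishes almost everywhere on $\partial\Omega$.
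\end{assumption}

\begin{assumption}[Bounded score function]\label{as:score}
The density $q$ has a weak gradient $\nabla q=q\nabla\log q$, with $\|\nabla\log q\|_{\nu}<\infty$.
\end{assumption}

Put $w=\Delta f_{0}+\nabla f_{0}\cdot\nabla\log q$ and $\beta=\kappa\|w\|_{\nu}^{2}$. The constant $\beta$ is finite because $f_{0}\in C^{2}(\Omega)$. Lemma~\ref{lem:oracle} now takes the following form, still for an arbitrary class $\cG$.

\begin{lemma}[Centered oracle inequality]\label{lem:centered}
Under Assumptions~\ref{as:ratio} to~\ref{as:score}, for every $f^{*}\in\cG$,
\begin{multline*}
\E\Big[\tfrac14\|\hf-f_{0}\|_{\mu}^{2}+\lambda\|\nabla(\hf-f_{0})\|_{\nu}^{2}\Big] \\
\leq8\beta\lambda^{2}+\tfrac54\|f^{*}-f_{0}\|_{\mu}^{2}+\lambda\|\nabla(f^{*}-f_{0})\|_{\nu}^{2}+\egen(\cG)+\lambda\ereg(\cG).
\end{multline*}
\end{lemma}

As in~\cite{DDJY}, one more condition is imposed for SDORE only.

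\begin{assumption}[Bounded derivatives of hypothesis]\label{as:derivative}
There are constants $B_{1,k}>\sup_{\Omega}|D_{k}f_{0}|$ such that $\sup_{\Omega}|D_{k}f|\leq B_{1,k}$ for all $f\in\cF$ and $1\leq k\leq d$.
\end{assumption}

\begin{lemma}[Generalization errors on the convex hull]\label{lem:hull}
Let $\cG\subseteq\conv(\cF)$. Under Assumptions~\ref{as:noise} and~\ref{as:bounded}, $\egen(\cG)\lesssim\sqrt{H_{n}/n}$. Under Assumption~\ref{as:derivative}, $\ereg(\cG)\lesssim\sqrt{H_{m}/m}$ for $1\leq m<\infty$.
\end{lemma}

We can now treat DORE and SDORE together.

\begin{theorem}[Convergence rates]\label{thm:gradient}
Let $1\leq m\leq\infty$. Let Assumptions~\ref{as:noise} to~\ref{as:score} hold, and also Assumption~\ref{as:derivative} if $m<\infty$. Take $S\asymp n^{\frac{d}{d+4s}}$ and $\cF\subseteq\cG\subseteq\conv(\cF)$. Then, for all large $n$ and all $\lambda>0$,
\begin{equation*}
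\E\Big[\|\hf-f_{0}\|_{\mu}^{2}+\lambda\|\nabla(\hf-f_{0})\|_{\nu}^{2}\Big]
\lesssim\lambda^{2}+n^{-\frac{2s}{d+4s}}\log n+m^{-1}n^{\frac{d}{d+4s}}\log^{2}n.
\end{equation*}
In particular, $\lambda\asymp n^{-\frac{s}{d+4s}}\log^{2}n$ gives
\begin{align*}
\E\|\hf-f_{0}\|_{\mu}^{2}&\lesssim n^{-\frac{2s}{d+4s}}\log^{4}n+m^{-1}n^{\frac{d}{d+4s}}\log^{2}n,\\
\E\|\nabla(\hf-f_{0})\|_{\nu}^{2}&\lesssim n^{-\frac{s}{d+4s}}\log^{2}n+m^{-1}n^{\frac{d+s}{d+4s}}.
\end{align*}
\end{theorem}

The case $m=\infty$ contains~\cite[Theorem V.4]{DDJY}, and the case $m<\infty$ contains~\cite[Theorem V.6]{DDJY}. The statement of the latter refers to the minimizer over $\cF$, while its oracle inequality concerns $\conv(\cF)$. Both are covered here. For $\cG=\cF$, Lemma~\ref{lem:fast} gives a better rate at no extra cost.

\begin{corollary}\label{cor:fast}
In Theorem~\ref{thm:gradient}, take instead $\cG=\cF$, $S\asymp n^{\frac{d}{d+2s}}$, $m\geq n$ and $\lambda\asymp n^{-\frac{s}{d+2s}}\log n$. Then
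\begin{equation*}
\E\|\hf-f_{0}\|_{\mu}^{2}\lesssim n^{-\frac{2s}{d+2s}}\log^{2}n,\qquad
\E\|\nabla(\hf-f_{0})\|_{\nu}^{2}\lesssim n^{-\frac{s}{d+2s}}\log n.
\end{equation*}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The three rate theorems for deep Sobolev regression follow from one comparison of objective values, provided the coefficient of the penalty is kept exact. Convexity is not needed, and the denominator $d+4s$ enters only through the generalization error of the convex hull. We have not revisited the application to variable selection in~\cite{DDJY}. The gradient exponent in Corollary~\ref{cor:fast} equals Stone's exponent $2(s-1)/(d+2s)$~\cite{Stone} when $s=2$. Our argument does not decide whether a first-order penalty can attain that exponent for $s>2$.

\appendices

\section{Supplemental Definitions and Lemmas}

We use Warren's bound~\cite{Warren} in the form given in~\cite[Theorem 8.3]{AB}. If $\pi_{1},\ldots,\pi_{M}$ are real polynomials of degree at most $D\geq1$ in $S\leq M$ variables, then
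\begin{equation}\label{eq:warren}
\#\Big\{\big(\mathbf{1}\{\pi_{i}(\theta)>0\}\big)_{i=1}^{M}:\theta\in\R^{S}\Big\}\leq2(2eMD/S)^{S}.
\end{equation}
By the sign of $z$ we mean $\mathbf{1}\{z>0\}$.

\begin{definition}[Small class]
A class $\cU$ of functions on $\Omega$ is \emph{small} if the following holds with a constant $C$ independent of $n$ and $r$. Its members are bounded by $C$ in absolute value, and for any $x_{1},\ldots,x_{r}\in\Omega$ there is a subset $\cU_{0}\subseteq\cU$ with $\log|\cU_{0}|\leq CH_{r}$ such that each $u\in\cU$ satisfies $\max_{i}|u(x_{i})-u_{0}(x_{i})|\leq C/r$ for some $u_{0}\in\cU_{0}$.
\end{definition}

If $\cU$ is small, then so are $\cU-f_{0}$, $\{u^{2}:u\in\cU\}$ and $\cU\cdot\cU=\{uv:u,v\in\cU\}$. To see this, apply the same operation to $\cU_{0}$.

\begin{lemma}[Covering networks and their derivatives]\label{lem:count}
Under Assumption~\ref{as:bounded}, $\cF$ is small. Under Assumption~\ref{as:derivative}, each class $D_{k}\cF$ is small.
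\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\cU$ be the class in question and let the integer $b\geq1$ bound its members. Fix $x_{1},\ldots,x_{r}$. A hidden unit whose incoming weights and bias vanish outputs zero. By deleting or adding such units, we may give every hidden layer exactly $S$ units. There are then at most $(L+1)(S+d)^{2}$ parameter positions. Choose $S$ of them to contain the nonzero parameters, and call their values $\theta\in\R^{S}$.

We partition $\R^{S}$ in $L+1$ rounds. Before round $\ell$, the following will hold on each cell: the inputs $z(x_{i})$ to the units of layer $\ell$, and their derivatives $D_{k}z(x_{i})$, are polynomials in $\theta$ of degree at most $2^{\ell}-1$. This is true for $\ell=1$ with the single cell $\R^{S}$. In round $\ell\leq L$, split each cell according to the signs of the $rS$ inputs $z(x_{i})$. Since
\begin{equation*}
\varrho(z)=\mathbf{1}\{z>0\}z^{2},\qquad D_{k}[\varrho(z)]=2\cdot\mathbf{1}\{z>0\}\,zD_{k}z,
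\end{equation*}
the property passes to the next layer, with degree at most $2(2^{\ell}-1)+1=2^{\ell+1}-1$.

Layer $L+1$ is the output $f_{\theta}$. Let $u_{\theta}$ be $f_{\theta}$ or $D_{k}f_{\theta}$, as appropriate. In the last round, split by the signs of $u_{\theta}(x_{i})-j/r$, for $i\leq r$ and integers $|j|\leq br$. Two members of $\cU$ with parameters in the same final cell differ by at most $1/r$ at each $x_{i}$. Form $\cU_{0}$ by picking one member from every cell that contains one, for every choice of positions.

Each round uses at most $M=3br^{2}S$ polynomials per cell, of degree at most $2^{L+1}$. By~\eqref{eq:warren},
\begin{equation*}
|\cU_{0}|\leq\big[(L+1)(S+d)^{2}\big]^{S}\Big[2\big(6eb\,r^{2}2^{L+1}\big)^{S}\Big]^{L+1}.
\end{equation*}
Since $L\lesssim\log n$ and $\log S\lesssim\log n$, this gives $\log|\cU_{0}|\lesssim H_{r}$.
\end{proof}

In the next lemma, $P$ may be any law on $\Omega$, and $P_{r}$ is the average over $r$ independent draws $X_{i}$ from it. Thus the lemma applies to both samples.

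\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\cU$ be small. Given the $X_{i}$, let $\eta_{1},\ldots,\eta_{r}$ be independent and sub-Gaussian as in Assumption~\ref{as:noise}. Then, uniformly in $0<t\leq1$,
\begin{align}
\E\sup_{u\in\cU}P_{r}(\eta u-tu^{2})&\lesssim\frac{H_{r}}{tr},\label{eq:max1}\\
\E\sup_{u\in\cU}\big\{(P-P_{r})u-t(P+P_{r})u^{2}\big\}&\lesssim\frac{H_{r}}{tr}.\label{eq:max2}
\end{align}
For $t=0$, both left-hand sides are $\lesssim\sqrt{H_{r}/r}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Condition on the $X_{i}$. Replacing $\cU$ by $\cU_{0}$ changes the expectation in~\eqref{eq:max1} by $\mathcal{O}(1/r)$, since $\E|\eta_{i}|\leq\sigma$. Put $V_{u}=rP_{r}(\eta u-tu^{2})$ and $a=2t/\sigma^{2}$. Then
\begin{equation*}
\E e^{aV_{u}}\leq\exp\Big(\big(\tfrac12a^{2}\sigma^{2}-at\big)\sum_{i}u(X_{i})^{2}\Big)=1.
\end{equation*}
Jensen's inequality gives $\E\max_{u\in\cU_{0}}V_{u}\leq a^{-1}\log|\cU_{0}|$, which proves~\eqref{eq:max1}.

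By Jensen's inequality again, the left-hand side of~\eqref{eq:max2} does not decrease when $P$ is replaced by the average $P_{r}'$ over an independent copy $(X_{i}')$ of the sample. Exchange $X_{i}$ and $X_{i}'$ according to independent uniform $\epsilon_{i}\in\{\pm1\}$. This preserves the joint law and the quadratic term, so the resulting expectation equals
\begin{equation*}
\E\sup_{u\in\cU}\big\{P_{r}'(\epsilon u-tu^{2})+P_{r}(-\epsilon u-tu^{2})\big\}\leq2\,\E\sup_{u\in\cU}P_{r}(\epsilon u-tu^{2}).
\end{equation*}
Now apply~\eqref{eq:max1} with $\eta=\epsilon$ and $\sigma=1$.

Finally, dropping the quadratic terms costs $\mathcal{O}(t)$. If $H_{r}\leq r$, take $t=\sqrt{H_{r}/r}$ to obtain the last claim. If $H_{r}>r$, it follows from the boundedness of $\cU$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:estimator}}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Write $g=f-f_{0}$. Up to the term $P_{n}\xi^{2}$, which does not depend on $f$, the objective in~\eqref{eq:estimator} is $J(f)=P_{n}(g^{2}-2\xi g)+\lambda Q_{m}|\nabla f|^{2}$. For every $f\in\cG$,
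\begin{equation*}
\tfrac12\|g\|_{\mu}^{2}+\lambda\|\nabla f\|_{\nu}^{2}
=J(f)+\Big\{\tfrac12Pg^{2}-P_{n}(g^{2}-2\xi g)\Big\}+\lambda(Q-Q_{m})|\nabla f|^{2}.
\end{equation*}
Set $f=\hf$, use $J(\hf)\leq J(f^{*})$, and bound the last two terms by their suprema. Taking expectations gives~\eqref{eq:oracle}, because $\E J(f^{*})=\|f^{*}-f_{0}\|_{\mu}^{2}+\lambda\|\nabla f^{*}\|_{\nu}^{2}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:value}}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
For $g\in\cF-f_{0}$, we have the identity
\begin{equation*}
\tfrac12Pg^{2}-P_{n}(g^{2}-2\xi g)
=2P_{n}\big(\xi g-\tfrac1{12}g^{2}\big)+\tfrac23\Big\{(P-P_{n})g^{2}-\tfrac14(P+P_{n})g^{2}\Big\}.
\end{equation*}
The functions $g$ and $g^{2}$ range over small classes by Lemma~\ref{lem:count}. Apply~\eqref{eq:max1} with $u=g$ to the first term. Since $|g|\leq2B_{0}$, we have $\frac14g^{2}\geq tg^{4}$ for $t=\min\{1,(4B_{0})^{-2}\}$. Hence~\eqref{eq:max2} with $u=g^{2}$ bounds the second term.
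\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The $C^{1}$ function $\psi(z)=\frac12[\varrho(z)-2\varrho(z-1)+\varrho(z-2)]$ equals $0$ for $z\leq0$ and $1$ for $z\geq2$. Hence $\phi(z)=\psi(z)-\psi(z-1)$ is supported in $[0,3]$, and its integer translates sum to one. For an integer $N\geq1$ and $j\in\mathbb{Z}^{d}$, put $\phi_{j}(x)=\prod_{k=1}^{d}\phi(Nx_{k}-j_{k})$. Keep the $\mathcal{O}(N^{d})$ indices for which $\Omega_{j}=\Omega\cap\supp\phi_{j}$ is nonempty. Let $\tau_{j}$ be the Taylor polynomial of $f_{0}$ of degree $s-1$ at a point $y_{j}\in\Omega_{j}$, and set
\begin{equation*}
f^{*}=\sum_{j}\phi_{j}\tau_{j},\qquad\text{so that}\qquad f_{0}-f^{*}=\sum_{j}\phi_{j}(f_{0}-\tau_{j})\quad\text{on }\Omega.
\end{equation*}

In a bounded connected Lipschitz domain, any two points $x,y$ are joined by a path of length $\lesssim|x-y|$. The derivatives of $f_{0}-\tau_{j}$ of order $s$ are bounded, and those of lower order vanish at $y_{j}$. Integrating repeatedly along a path from $y_{j}$ gives $|f_{0}-\tau_{j}|\lesssim N^{-s}$ and $|\nabla(f_{0}-\tau_{j})|\lesssim N^{1-s}$ on $\Omega_{j}$. Each point lies in at most $4^{d}$ of the sets $\Omega_{j}$, while $|\phi_{j}|\lesssim1$ and $|\nabla\phi_{j}|\lesssim N$. Therefore $|f^{*}-f_{0}|\lesssim N^{-s}$ and $|\nabla(f^{*}-f_{0})|\lesssim N^{1-s}$ on $\Omega$.

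Since $z^{2}=\varrho(z)+\varrho(-z)$ and $4yz=(y+z)^{2}-(y-z)^{2}$, four units multiply two numbers exactly. With $y=1$, they carry a number through a layer. Thus each $\phi_{j}\tau_{j}$ is a network whose depth $L_{0}$ and size depend only on $d$ and $s$. Run these networks in parallel, add their outputs, and carry the sum through the remaining $L-L_{0}$ layers. The width and the number of nonzero parameters are $\mathcal{O}(N^{d}+L)$. As $L=o(S)$, the choice $N=\lfloor cS^{1/d}\rfloor$ with a small constant $c>0$ puts $f^{*}$ in $\cN(L,W,S)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For large $n$, the network $f^{*}$ of Lemma~\ref{lem:approx} is bounded by $B_{0}$, so it lies in $\cF$. It also satisfies $\|\nabla f^{*}\|_{\nu}\lesssim1$. By Lemma~\ref{lem:fast} and $\ereg=0$, the right-hand side of~\eqref{eq:oracle} is $\lesssim S^{-2s/d}+\lambda+n^{-1}S\log^{2}n$. Substitute $S\asymp n^{d/(d+2s)}$.
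\end{proof}

\section{Proofs of Results in Section~\ref{sec:gradient}}

\begin{proof}[Proof of Lemma~\ref{lem:centered}]
Let $f\in\cG$ and $g=f-f_{0}$. The field $qg\nabla f_{0}$ belongs to $W^{1,1}(\Omega)$, because $g\nabla f_{0}$ is Lipschitz and $\int_{\Omega}|\nabla q|\leq\|\nabla\log q\|_{\nu}$. Its normal component vanishes on $\partial\Omega$, and its divergence is $q(\nabla f_{0}\cdot\nabla g+wg)$. The divergence theorem gives $Q(\nabla f_{0}\cdot\nabla g)=-Q(wg)$. By~\eqref{eq:square}, the Cauchy--Schwarz inequality and $q\leq\kappa p$,
\begin{equation*}
\lambda\Big|\|\nabla f\|_{\nu}^{2}-\|\nabla f_{0}\|_{\nu}^{2}-\|\nabla g\|_{\nu}^{2}\Big|
=2\lambda|Q(wg)|\leq2\lambda\sqrt{\beta}\,\|g\|_{\mu}\leq\tfrac14\|g\|_{\mu}^{2}+4\beta\lambda^{2}.
\end{equation*}
Subtract $\lambda\|\nabla f_{0}\|_{\nu}^{2}$ from both sides of~\eqref{eq:oracle}. Then apply this bound with $f=\hf$ on the left and with $f=f^{*}$ on the right.
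\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Let $\cU$ be small. If $h=\sum_{i}a_{i}u_{i}$ is a convex combination of members of $\cU$, then $h^{2}=\sum_{i,j}a_{i}a_{j}u_{i}u_{j}$ is a convex combination of members of the small class $\cU\cdot\cU$. A linear functional has the same supremum on a set and on its convex hull. Lemma~\ref{lem:max} with $t=0$ therefore gives
\begin{equation*}
\E\sup_{h\in\conv(\cU)}(P-P_{r})h^{2}\lesssim\sqrt{H_{r}/r},\qquad
\E\sup_{h\in\conv(\cU)}P_{r}(\eta h)\lesssim\sqrt{H_{r}/r}.
\end{equation*}
The expression inside $\egen$ is at most $(P-P_{n})g^{2}+2P_{n}(\xi g)$, so the first claim follows with $\cU=\cF-f_{0}$. For the second, apply the first of these bounds to the unlabeled sample with $\cU=D_{k}\cF$, and sum over $k$. All these classes are small by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient} and Corollary~\ref{cor:fast}]
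Since $s\geq2$, both errors in Lemma~\ref{lem:approx} tend to zero, so $f^{*}\in\cF\subseteq\cG$ for large $n$. Also $2(s-1)\geq s$, whence
\begin{equation*}
\|f^{*}-f_{0}\|_{\mu}^{2}+\lambda\|\nabla(f^{*}-f_{0})\|_{\nu}^{2}\lesssim S^{-2s/d}+\lambda S^{-s/d}\lesssim S^{-2s/d}+\lambda^{2}.
\end{equation*}
For $m=\infty$ we have $\ereg(\cG)=0$. For $m<\infty$, Lemma~\ref{lem:hull} and $\log(nm)\leq2\log n+m/n$ give
\begin{equation*}
\lambda\ereg(\cG)\lesssim\lambda^{2}+H_{m}/m\lesssim\lambda^{2}+(m^{-1}+n^{-1})S\log^{2}n.
\end{equation*}
In both cases, Lemma~\ref{lem:centered} yields
\begin{equation*}
\E\Big[\tfrac14\|\hf-f_{0}\|_{\mu}^{2}+\lambda\|\nabla(\hf-f_{0})\|_{\nu}^{2}\Big]
\leq\egen(\cG)+C\Big\{\lambda^{2}+S^{-2s/d}+(m^{-1}+n^{-1})S\log^{2}n\Big\}.
\end{equation*}

For the theorem, $S\asymp n^{d/(d+4s)}$, so $S^{-2s/d}\asymp\sqrt{S/n}\asymp n^{-2s/(d+4s)}$. Lemma~\ref{lem:hull} bounds $\egen(\cG)$ by a multiple of $\sqrt{S/n}\,\log n$, which also dominates $n^{-1}S\log^{2}n$. This proves the bound for all $\lambda$.

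For the corollary, $S\asymp n^{d/(d+2s)}$, so $S^{-2s/d}\asymp S/n\asymp n^{-2s/(d+2s)}$. Lemma~\ref{lem:fast} gives $\egen(\cF)\lesssim n^{-1}S\log^{2}n$, and the right-hand side is $\lesssim\lambda^{2}$.

In each case, the separate rates follow by keeping one term on the left, and dividing by $\lambda$ for the gradient.
\end{proof}

\end{document}
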